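\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,natbib,indentfirst}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\def\d{\,\mathrm{d}}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\id}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Higher-order inverse stochastic dominance under independent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the usual higher-order stochastic dominance, moments tell whether an independent noise can make one risk dominate another. We study this problem for inverse stochastic dominance (ISD) of integrable random variables and prove three results. First, suppose that the expected sample minima of two variables first differ at sample size $n\ge2$. Then, for every real $s>n$, some noise ranks the variables by ISD of degree $s$, and the noise can be taken integrable if the variances are finite. For every $n\ge 3$, this can fail at $s=n$, even with finite supports. This settles a question of \citet{GZH26}. Second, for every $n\ge3$, some noise makes all decision-makers of degree $n$ in Yaari's dual theory, except the risk-neutral one, strictly prefer $Y$ to $X$ if and only if $Y$ has the larger mean, or the means agree and a kernel built from Gini's mean difference is not copositive. Third, for every $n\ge3$, no algorithm decides whether some noise produces ISD of degree $n$, or whether such dominance survives every noise, even for integer-valued variables with rational probabilities and geometric tails.

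\medskip
\noindent\textbf{MSC2020 subject classification}: 60E15, 91B06, 03D35

\noindent\textbf{Keywords}: Inverse stochastic dominance; Background risk; Dual moments; Gini's mean difference; Copositivity
\end{abstract}

\section{Introduction}

Beyond the second degree, stochastic dominance splits into two hierarchies. The usual $n$-th degree stochastic dominance ($n$-SD, written $\le_n$) compares the integrated distribution functions $F^{[n]}_X(x)=\E[(x-X)_+^{n-1}]/(n-1)!$ and belongs to expected utility theory. The $n$-th degree inverse stochastic dominance ($n$-ISD, written $\le_n^-$) of \citet{MS89} compares integrated quantile functions. It belongs to the dual theory of \citet{Yaa87} and to the measurement of inequality; see \citet{WY98}, \citet{DC10}, \citet{ELS20}, and \citet{AHM21}. In the second hierarchy, the role of the moments is played by the \emph{dual moments}
$$
 \mu^X_{1:k}=\E[\min\{X_1,\ldots,X_k\}],
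$$
where $X_1,X_2,\ldots$ are independent copies of $X$.

Risks are rarely compared in isolation, and independent background risk can create dominance. \citet{PST20} proved that a larger mean becomes first-degree dominance after a suitable noise is added. They also proved that, for equal means, a smaller variance becomes second-degree dominance. Related results are due to \citet{Tar18} and \citet{MPST24}. \citet[Theorem 4.2]{GZH26} extended this to $n$-SD for variables whose moments first differ at order $n$. Together with the necessary conditions of \citet{Fish80} and \citet{Obr84}, their theorem reduces the problem for $n$-SD to comparing $n$ moments, provided that the moments involved are finite.

\citet{GZH26} also derived dual-moment inequalities that are necessary for $n$-ISD, and ended by asking for a converse under noise. Suppose that the dual moments of $X$ and $Y$ first differ at order $n\ge3$, in a prescribed direction. Is there an independent $Z$ with $X+Z<_n^-Y+Z$? The proofs for $n$-SD rest on a smoothing lemma of \citet{RS88} and on the linearity of $F^{[n]}_{X+Z}$ in the law of $Z$. Integrated quantile functions are not linear in that law, so another method is needed.

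Our contributions are the following.
\begin{itemize}
\item[1.] We answer the question and find the exact threshold. If the dual moments first differ at order $n\ge2$, then noise produces ISD of every real degree $s>n$ (Theorem \ref{th-positive}). For every $n\ge3$, degree $n$ itself may be unattainable (Theorem \ref{th-negative}).

\item[2.] We give a necessary and sufficient condition for noise to produce a unanimous strict preference among the dual decision-makers of degree $n\ge3$ who are not risk neutral (Theorem \ref{th-criterion}). Unlike the moment condition for $n$-SD, it does not depend on $n$. We also show that any two distinct integrable laws on $[0,\infty)$ can be ranked by $4$-ISD under some noise, and that one noise can make $3$-SD and $3$-ISD point in opposite directions.

\item[3.] We prove that $n$-ISD under noise admits no effective test. For every $n\ge3$, both the existence of a noise producing $n$-ISD and the preservation of $n$-ISD by all noises are undecidable, already for integer-valued variables with rational probabilities and geometric tails (Theorem \ref{th-undecidable}).
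\end{itemize}

Section \ref{sect-2} fixes the notation. Sections \ref{sect-3}, \ref{sect-4} and \ref{sect-5} treat the three contributions in turn. Two longer proofs are deferred to the appendices.

\section{Preliminaries}\label{sect-2}

\subsection{The $s$-ISD}

Let $L^q$ denote the random variables with finite $q$th moment. Throughout, $X,Y\in L^1$, and a \emph{noise} is a real random variable $Z$ independent of $X$ and $Y$. Put $D_1^Z=F^{-1}_{Y+Z}-F^{-1}_{X+Z}$, where $F^{-1}$ is the left-continuous quantile function. Even if $Z\notin L^1$,
$$
 \int_0^1|D_1^Z(u)|\d u=\int_\R|F_{X+Z}(x)-F_{Y+Z}(x)|\d x\le\int_\R|F_X(x)-F_Y(x)|\d x<\infty .
$$
For real $s\ge2$ and $p\in[0,1]$, define
\begin{align}
 D_s^Z(p)&=\frac1{\Gamma(s-1)}\int_0^p(p-u)^{s-2}D_1^Z(u)\d u\nonumber\\
 &=\frac1{\Gamma(s)}\int_\R\Big[\big(p-F_{Y+Z}(x)\big)_+^{s-1}-\big(p-F_{X+Z}(x)\big)_+^{s-1}\Big]\d x.\label{eq-D}
\end{align}
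The second equality follows from Fubini's theorem and the identity
$$
D^Z_1(u)=\int_\R\big(\id_{\{F_{Y+Z}(x)<u\}}-\id_{\{F_{X+Z}(x)<u\}}\big)\d x.
$$
The function $D_s^Z$ is continuous. We omit the superscript when $Z=0$.

We write $X+Z\le_s^-Y+Z$ if $D_s^Z\ge0$ on $[0,1]$, and $X+Z<_s^-Y+Z$ if, in addition, $D_s^Z\not\equiv0$. For an integer $s=n$ and $Z\in L^1$, the function $D_n^Z$ is the difference $F^{[-n]}_{Y+Z}-F^{[-n]}_{X+Z}$ of integrated quantile functions, so this is the $n$-ISD of \citet{MS89} and \citet{GZH26}. Real degrees are the analogue of those introduced by \citet{Fish76} for the usual dominance. For $t>s$,
\begin{equation}\label{eq-semigroup}
 D_t^Z(p)=\frac1{\Gamma(t-s)}\int_0^p(p-u)^{t-s-1}D_s^Z(u)\d u,
\end{equation}
so both weak and strict dominance pass to higher degrees.

\begin{lemma}\label{le-round}
If $X$ and $Y$ are integer-valued and $Z_\theta=\lceil Z-\theta\rceil$, then $D_s^Z=\int_0^1D_s^{Z_\theta}\d\theta$ for $s\ge2$.
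\end{lemma}

\begin{proof}
For $y\in\Z$, we have $F_{X+Z}(y+\theta)=F_{X+Z_\theta}(y)$, and likewise for $Y$. Substitute this in \eqref{eq-D}.
\end{proof}

\subsection{Dual moments and the Gini kernel}

Let $X_i,Y_i,Z_i$ be independent copies of $X,Y,Z$. For $z\in\R^k$, set
$$
 T_k(z)=\E\Big[\min_{i\le k}(X_i+z_i)\Big]-\E\Big[\min_{i\le k}(Y_i+z_i)\Big].
$$
This is the integral over $x\in\R$ of $\prod_i\P(X>x-z_i)-\prod_i\P(Y>x-z_i)$, a function whose $L^1$-norm is at most $k\int|F_X-F_Y|$. Hence \eqref{eq-D} and Fubini's theorem give
\begin{equation}\label{eq-T}
 k!\,D^Z_{k+1}(1)=-\E[T_k(Z_1,\ldots,Z_k)],\qquad k!\,D_{k+1}(1)=\mu^Y_{1:k}-\mu^X_{1:k}.
\end{equation}
The \emph{Gini kernel} of $(X,Y)$ is the bounded, continuous and even function
$$
 K_{X,Y}(x)=\E|Y_1-Y_2+x|-\E|X_1-X_2+x|,\qquad x\in\R.
$$
Its value at $0$ is the difference of the two Gini mean differences. For $k=1,2$, \eqref{eq-T} reads
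\begin{equation}\label{eq-Gini}
 D_2^Z(1)=\E[Y]-\E[X],\qquad 2D_3^Z(1)=\E[Y]-\E[X]-\tfrac12\E[K_{X,Y}(Z_1-Z_2)].
\end{equation}
An even function $K$ on $\R$ or $\Z$ is \emph{copositive} if
$$
 Q_K(\zeta):=\sum_{x,y}K(x-y)\zeta_x\zeta_y\ge0
$$
for every finitely supported $\zeta\ge0$. By bounded convergence, $K_{X,Y}$ is copositive if and only if $\E[K_{X,Y}(Z_1-Z_2)]\ge0$ for every $Z$.

\section{Moment conditions for ISD under independent noise}\label{sect-3}

By \eqref{eq-T}, the relation $X<_n^-Y$ implies $\mu^Y_{1:n}-\mu^X_{1:n}=n!\int_0^1D_n(p)\d p>0$. Thus the inequality $\mu^X_{1:n}>\mu^Y_{1:n}$ in Theorem 3.8(i) of \citet{GZH26}, which reappears in their Question 1, should be reversed. Theorem \ref{th-positive} uses the corrected sign, and Theorem \ref{th-negative} covers both signs.

\begin{theorem}\label{th-positive}
Let $X,Y\in L^1$ and $n\ge1$. Suppose that $\mu^X_{1:k}=\mu^Y_{1:k}$ for $1\le k<n$, and that $\mu^X_{1:n}<\mu^Y_{1:n}$. For every real $s>n$ with $s\ge2$, there are a discrete noise $Z$ and $c>0$ such that
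\begin{equation}\label{eq-margin}
 D_s^Z(p)\ge c\,p^{s-1},\qquad p\in[0,1].
\end{equation}
In particular, $X+Z<_s^-Y+Z$. Moreover:
\begin{itemize}
\item[{\rm(i)}] If $X,Y\in L^{q+1}$ with $q\ge1$, then $Z$ can be chosen in $L^q$.
\item[{\rm(ii)}] If $|X|,|Y|\le b$, then one can take $Z=-2bN$, where $\P(N=j)=(1-r)r^j$ for $j\ge0$, and $r<1$ is any number close enough to $1$.
\end{itemize}
\end{theorem}

As in \citet{PST20} and \citet{MPST24}, the noise has a slowly decaying left tail. Here, however, its atoms are so far apart that it hardly mixes the outcomes. It lines up rescaled copies of $D_1$ along the probability axis, and the gains from the completed copies pay for the deficit inside the current one.

\begin{proof}
By \eqref{eq-semigroup}, we may assume that $s=n+\alpha$ with $0<\alpha\le1$, where $\alpha=1$ if $n=1$. By \eqref{eq-T}, we have $\int_0^1D_k=0$ for $k<n$, and $\gamma:=\int_0^1D_n>0$.

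\emph{Step 1: the rescaled copies.} For $r\in[1/2,1)$ and $j\ge0$, let $I_j=(r^{j+1},r^j]$, an interval of length $w_j=(1-r)r^j$. Every $p\in I_j$ satisfies $w_j<p\le r^j\le2p$. Define $D_1^*(r^{j+1}+w_jv)=D_1(v)$ for $v\in(0,1)$, and obtain $D_t^*$ from $D_1^*$ as in the first line of \eqref{eq-D}. Since $\int_0^1D_k=0$ for $k<n$, induction gives
$$
 D_k^*(r^{j+1}+w_jv)=w_j^{k-1}D_k(v),\qquad k=1,\ldots,n.
$$
We claim that, for each $r$ close to $1$, there is $c>0$ with
\begin{equation}\label{eq-ideal}
 D_s^*(p)\ge2c\,p^{s-1},\qquad p\in(0,1].
\end{equation}
Let $p\in I_j$. If $n=1$, the claim follows from $D_2^*(p)\ge r^j\big(r\gamma-(1-r)\max|D_2|\big)$.

If $n\ge2$, put $B=\max|D_n|$ and write $D_n^*=\gamma w_i^{n-1}+\Delta$ on $I_i$. Then $\Delta$ has integral zero over each $I_i$, and $|\Delta|\le2Bw_j^{n-1}$ on $(0,p]$. Its integral over any subinterval of $(0,p]$ is therefore at most $4Bw_j^n$ in absolute value. Split the next integral at $p-w_j$, and apply the second mean value theorem to the left part. This gives
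$$
 \Big|\int_0^p(p-u)^{\alpha-1}\Delta(u)\d u\Big|\le4Bw_j^{s-1}+\frac{2B}{\alpha}w_j^{s-1}\le\frac{6B}\alpha\big(2(1-r)p\big)^{s-1}.
$$
Since $w_i\ge(1-r)u$ for $u\in I_i$, and $(p-u)^{\alpha-1}\ge p^{\alpha-1}$, we obtain
$$
 \Gamma(\alpha)D_s^*(p)\ge(1-r)^{n-1}p^{s-1}\Big[\frac\gamma n-\frac{6B\,2^{s-1}}\alpha(1-r)^\alpha\Big].
$$
The bracket is positive for $r$ close to $1$, which proves \eqref{eq-ideal}. Fix such an $r$.

\emph{Step 2: the noise.} Let $\tau_X(b)=\E[(|X|-b)_+]$ and $\tau=\tau_X+\tau_Y$. For $\eta>0$, let $b_j$ be the least $b\ge0$ with $\tau(b)\le\eta r^j$. The sequence $(b_j)$ is nondecreasing. Put $z_0=0$ and $z_j=z_{j-1}-2b_j$. Let $Z=z_N$, where $N$ is independent of $X,Y$ and $\P(N=j)=w_j$.

Let $\widehat X=Z+\max\{-b_N,\min\{X,b_N\}\}$, and define $\widehat Y$ in the same way. The intervals $[z_i-b_i,z_i+b_i]$ follow one another from right to left. Hence the restriction of $F^{-1}_{\widehat X}-z_i$ to $I_i$ is a rescaled copy of $F_X^{-1}$, truncated at $\pm b_i$. For $p\in I_j$, it follows that
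\begin{equation}\label{eq-err1}
 \int_0^p\big|F^{-1}_{\widehat Y}-F^{-1}_{\widehat X}-D_1^*\big|\d u\le\sum_{i\ge j}w_i\tau(b_i)\le\tau(b_j).
\end{equation}
Put $x_j=z_j+b_j$. Since $F_{\widehat X}(x_j)\ge\P(N\ge j)\ge p$,
\begin{align}
 \int_\R\big|F_{X+Z}\wedge p-F_{\widehat X}\wedge p\big|\d x
 &\le\E\big|(X+Z)\wedge x_j-\widehat X\wedge x_j\big|+\int_{x_j}^\infty\P(N\ge j,\,X+Z>x)\d x\nonumber\\
 &\le2\tau_X(b_j).\label{eq-err2}
\end{align}
To check the last inequality, condition the expectation on $N=i$. If $i\ge j$, it is at most $\tau_X(b_i)\le\tau_X(b_j)$. If $i<j$, then $\widehat X\ge x_j$ and $Z\ge x_j+b_j$, so it is at most $\E[(-b_j-X)_+]$. The remaining integral is at most $\E[(X-b_j)_+]$.

The analogue of \eqref{eq-err2} holds for $Y$. The function $u\mapsto(p-u)^{s-1}/\Gamma(s)$ has Lipschitz constant $p^{s-2}/\Gamma(s-1)$ on $[0,p]$. Therefore, \eqref{eq-err1}, \eqref{eq-err2} and the two formulas in \eqref{eq-D} yield
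$$
 |D_s^Z(p)-D_s^*(p)|\le\frac{3\tau(b_j)\,p^{s-2}}{\Gamma(s-1)}\le\frac{6\eta\,p^{s-1}}{\Gamma(s-1)}.
$$
For small $\eta$, this and \eqref{eq-ideal} prove \eqref{eq-margin}. In case (ii), the same argument applies with $b_j\equiv b$, and there is no error because $\tau(b)=0$.

\emph{Step 3: moments.} We have $b_j>b$ exactly when $\eta r^j<\tau(b)$. Hence, if $X,Y\in L^{q+1}$,
$$
 \sum_jr^jb_j^q=\int_0^\infty qb^{q-1}\sum_{j:\,b_j>b}r^j\d b\le\frac q{\eta(1-r)}\int_0^\infty b^{q-1}\tau(b)\d b<\infty .
$$
Since $|z_j|=2\sum_{l=0}^{j-1}b_{j-l}$, Minkowski's inequality gives
$$
\Big(\sum_jr^j|z_j|^q\Big)^{1/q}\le2\sum_{l\ge0}r^{l/q}\Big(\sum_jr^jb_j^q\Big)^{1/q}<\infty.
$$
This proves (i).
\end{proof}

The condition $s>n$ cannot be relaxed to $s\ge n$. The proof of the next theorem is in Appendix \ref{app-A}.

\begin{theorem}\label{th-negative}
For every $n\ge3$ and $\sigma\in\{-1,1\}$, there are finitely supported, integer-valued $X$ and $Y$ such that
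$$
 \mu^X_{1:k}=\mu^Y_{1:k}\quad(1\le k<n),\qquad \sigma\big(\mu^X_{1:n}-\mu^Y_{1:n}\big)>0,
$$
and $X+Z\le_n^-Y+Z$ fails for every noise $Z$, integrable or not.
\end{theorem}

\section{A necessary and sufficient condition}\label{sect-4}

In the dual theory, a decision-maker with probability weighting function $h$ assigns to $X$ the value $\int_0^1F_X^{-1}(u)h'(u)\d u$. We say that $h$ \emph{strictly prefers} $Y+Z$ to $X+Z$ if $\int_0^1D_1^Zh'>0$. For $3\le n\le\infty$, let $\mathcal H_n$ consist of all $h\in C^n[0,1]$, other than the identity, such that
$$
 h(0)=0,\qquad h(1)=1,\qquad (-1)^{k-1}h^{(k)}\ge0\ \hbox{ for all integers }1\le k\le n.
$$
These sign conditions express risk aversion, dual prudence, dual temperance, and so on \citep{ELS20}. The class $\mathcal H_n$ shrinks as $n$ grows, but this does not make it easier for noise to produce unanimity.

\begin{theorem}\label{th-criterion}
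For $X,Y\in L^1$ and $3\le n\le\infty$, the following are equivalent.
\begin{itemize}
\item[{\rm(i)}] Either $\E[X]<\E[Y]$, or $\E[X]=\E[Y]$ and $K_{X,Y}$ is not copositive.
\item[{\rm(ii)}] $\E[X]\le\E[Y]$, and for every real $s>2$ there is a noise $Z$ with $D_s^Z>0$ on $(0,1]$.
\item[{\rm(iii)}] $\E[X]\le\E[Y]$, and there is a noise $Z$ with $D_3^Z>0$ on $(0,1]$.
\item[{\rm(iv)}] There is a noise $Z$ such that every $h\in\mathcal H_n$ strictly prefers $Y+Z$ to $X+Z$.
\end{itemize}
If $X,Y\in L^2$, these noises can be chosen in $L^1$.
\end{theorem}

\begin{proof}
Assume (i). If the means differ, apply Theorem \ref{th-positive} at order $1$. Otherwise, \eqref{eq-Gini} provides a finitely supported noise $W$ with $\mu^{X+W}_{1:2}<\mu^{Y+W}_{1:2}$. Apply Theorem \ref{th-positive} at order $2$ to $X+W$ and $Y+W$, and add $W$ to the resulting noise. This proves (ii) and the assertion on integrability. Clearly, (ii) implies (iii).

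Two integrations by parts give
\begin{equation}\label{eq-parts}
 \int_0^1D_1^Zh'=h'(1)\big(\E[Y]-\E[X]\big)-h''(1)D_3^Z(1)+\int_0^1D_3^Zh'''.
\end{equation}
Under (iii), all three terms are nonnegative for $h\in\mathcal H_n$. Since $h$ is not linear, either $h''(1)<0$ or $h'''\not\equiv0$. The sum is thus positive, which is (iv).

Finally, assume (iv), and take $h(u)=u+\beta u(1-u)$ with $0<\beta\le1$ in \eqref{eq-parts}. Letting $\beta\to0$ gives $\E[X]\le\E[Y]$, and $\beta=1$ gives $D_3^Z(1)>0$. If the means agree, then $\E[K_{X,Y}(Z_1-Z_2)]<0$ by \eqref{eq-Gini}. This proves (i).
\end{proof}

For equal means and finite variances, the criterion thus changes abruptly at degree two. At $s=2$, it is the variance comparison of \citet{PST20}. At every $s>2$, a smaller Gini mean difference is also sufficient, whatever the variances are.

Theorem \ref{th-criterion} concerns strict unanimity in $\mathcal H_n$. For the weaker conclusion $X+Z<_n^-Y+Z$, which allows ties and does not order the means, condition (i) is sufficient but not necessary. It already shows that counterexamples such as those in Theorem \ref{th-negative} must be special. Below, $\le_{\rm cx}$ denotes the convex order.

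\begin{corollary}\label{co-cx}
Let $X,Y\in L^1$ satisfy $\mu^X_{1:k}=\mu^Y_{1:k}$ for $k=1,2$. Unless $X_1-X_2\le_{\rm cx}Y_1-Y_2$, there is a noise $Z$ with $X+Z<_3^-Y+Z$.
\end{corollary}

\begin{proof}
Here $K_{X,Y}(0)=0$. If the convex order fails, then $K_{X,Y}(x)<0$ for some $x$, and equal weights at $0$ and $x$ violate copositivity.
\end{proof}

Two variables with many equal moments cannot be strictly ranked by $n$-SD of low degree, even with noise. For ISD of nonnegative variables, degree four is always enough.

\begin{corollary}\label{co-four}
If $X,Y\in L^1$ are nonnegative and have different laws, then there is a noise $Z$ such that $X+Z<_4^-Y+Z$ or $Y+Z<_4^-X+Z$.
\end{corollary}

\begin{proof}
Suppose not. By Theorem \ref{th-positive}, the first three dual moments of $X+W$ and $Y+W$ agree for every finitely supported noise $W$. By \eqref{eq-T} and polarization, $T_3\equiv0$. Taking the right derivative in $z_3$, we find that $(X_1-X_3,X_2-X_3)$ and $(Y_1-Y_3,Y_2-Y_3)$ have the same law.

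We now follow the argument of \citet{Kot67}. The characteristic functions satisfy
$$
\phi_X(a)\phi_X(b)\overline{\phi_X(a+b)}=\phi_Y(a)\phi_Y(b)\overline{\phi_Y(a+b)}.
$$
Hence $\rho=\phi_Y/\phi_X$ has modulus one on $\Omega=\{\phi_X\ne0\}$, and $\rho(a+b)=\rho(a)\rho(b)$ whenever $a,b,a+b\in\Omega$. Near zero, $\rho(a)=e^{ica}$, and $c=0$ because the means agree. The set $\Omega$ is dense, since $\phi_X$ is the boundary value of a nonzero function that is holomorphic in the upper half-plane and continuous on its closure. Moving through $\Omega$ in small steps gives $\rho\equiv1$. Thus $\phi_X=\phi_Y$, a contradiction.
\end{proof}

\begin{example}{\rm
($X+Z<_3^-Y+Z$ and $Y+Z<_3X+Z$)\ \ Let $\P(X=\pm1)=1/2$, $\P(Y=\pm5)=1/25$ and $\P(Y=0)=23/25$. Both means are zero, and $\mu^X_{1:2}=-0.5<-0.384=\mu^Y_{1:2}$. By Theorem \ref{th-positive}(ii), $X+Z<_3^-Y+Z$ for $Z=-10N$ and $r$ close to $1$.

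On the other hand, $f=F_Y^{[2]}-F_X^{[2]}$ vanishes outside $[-5,5]$, and its integral is $(\E[Y^2]-\E[X^2])/2=1/2$. For $j\ge0$ and $|x+10j|\le5$,
$$
 F^{[3]}_{Y+Z}(x)-F^{[3]}_{X+Z}(x)=\sum_{i\ge0}(1-r)r^i\int_{-\infty}^{x+10i}f\ \ge\ r^j\Big(\frac r2-(1-r)\int_\R|f|\Big),
$$
and the difference equals $1/2$ for $x\ge5$. Hence $Y+Z<_3X+Z$ for $r$ close to $1$. Under the same background risk, the two third-degree rules give opposite strict rankings.}
\end{example}

\section{Undecidability of $n$-ISD under independent noise}\label{sect-5}

It is natural to hope for a finite test in place of copositivity, and for a similar test for $n$-ISD itself. Neither exists. Let $\mathcal L$ be the class of integer-valued variables $X$ with mean zero and rational probabilities such that, for some given $R$,
$$
 \P\big(X=\pm(x+1)\big)=\tfrac12\,\P(X=\pm x),\qquad x\ge R.
$$
Such a law is specified by $R$ and finitely many rational numbers. The main step is to realize every finitely supported kernel by a pair in $\mathcal L$, in such a way that copositivity controls $D_3^Z(p)$ at every $p$, and not only at $p=1$.

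\begin{proposition}\label{pr-transfer}
From a finitely supported even function $K:\Z\to\Q$ with $K(0)\ge0$, one can compute $X,Y\in\mathcal L$ with $Y<_3^-X$ and with the following properties.
\begin{itemize}
\item[{\rm(i)}] If $K$ is not copositive, then $X+Z<_3^-Y+Z$ for some noise $Z\in L^1$.
\item[{\rm(ii)}] If $K$ is copositive, then $Y+Z<_3^-X+Z$ for every noise $Z$.
\end{itemize}
\end{proposition}

\begin{proof}
On $\Z$, let $A(x)=2^{-|x|}/3$ and $J=5\delta_0-2\delta_1-2\delta_{-1}$, so that $J*A=\delta_0$. For an integer $C$ to be chosen, put
$$
 \Lambda(x)=(J*K)(x)+C\big(A(x+1)-A(x-1)\big).
$$
Let $\zeta$ be any probability mass function on $\Z$, and set $g=A*\zeta$, $k=K*\zeta$ and $\lambda=\Lambda*\zeta$. Then
\begin{equation}\label{eq-slow}
 \tfrac12g_y\le g_{y+1}\le2g_y,\qquad \zeta_{y+i}\le3\cdot2^{|i|}g_y.
\end{equation}
Summation by parts and $J*g=\zeta$ give, for $m\in\Z$,
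\begin{align*}
 \Sigma_m:=\sum_{y\le m}\lambda_yg_y={}&Q_K\big(\zeta\id_{(-\infty,m]}\big)+Cg_mg_{m+1}\\
 &+\sum_{y\le m<x}K(y-x)\zeta_x\zeta_y+2(k_mg_{m+1}-k_{m+1}g_m).
\end{align*}
By \eqref{eq-slow}, the second line is at most $C_0g_m^2$ in absolute value, where the integer $C_0$ can be computed from $K$ alone. With $C=2C_0+2$, we obtain
\begin{equation}\label{eq-Sigma}
 \Sigma_m\ge Q_K\big(\zeta\id_{(-\infty,m]}\big)+g_m^2,\qquad \lim_{m\to\infty}\Sigma_m=Q_K(\zeta).
\end{equation}

Let $d(x)=\Lambda(x+1)-\Lambda(x)$. Compute an integer $C_1\ge1$ with $|d|\le C_1A$, and put $\ep=1/(6C_1^2)$. Define
$$
 \P(X=x)=A(x)-\ep\big(d(x)-d(x-1)\big),\qquad \P(Y=x)=A(x)+\ep\big(d(x)-d(x-1)\big).
$$
These numbers are positive, and $X,Y\in\mathcal L$ because $\sum_xd(x)=0$.

Let $Z$ have mass function $\zeta$, and put $G_y=\sum_{x\le y}g_x$ and $e_y=\lambda_{y+1}-\lambda_y$. Then $|e_y|\le C_1g_y$, so $\ep|e_y|\le\min\{g_y,g_{y+1}\}$. By \eqref{eq-D},
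\begin{align}
 2D_3^Z(p)&=\sum_y\big[(p-G_y-\ep e_y)_+^2-(p-G_y+\ep e_y)_+^2\big]=\sum_y\big[-4\ep e_y(p-G_y)_++\rho_y\big]\nonumber\\
 &=-4\ep\sum_y\lambda_y\big[(p-G_{y-1})_+-(p-G_y)_+\big]+\sum_y\rho_y,\label{eq-expand}
\end{align}
where $|\rho_y|\le\ep^2e_y^2$, and $\rho_y=0$ unless $|p-G_y|<\ep|e_y|$.

At $p=1$, every $\rho_y$ vanishes, so $D_3^Z(1)=-2\ep Q_K(\zeta)$. Part (i) follows from \eqref{eq-Gini} and Theorem \ref{th-criterion}.

Now let $K$ be copositive and $0<p<1$, and choose $m$ with $G_{m-1}<p\le G_m$. The first sum in the last line of \eqref{eq-expand} is a convex combination of $\Sigma_{m-1}$ and $\Sigma_m$. It is at least $g_m^2/4$ by \eqref{eq-slow} and \eqref{eq-Sigma}. Only $\rho_{m-1}$ and $\rho_m$ can be nonzero. Therefore,
$$
 2D_3^Z(p)\le-\ep g_m^2+5\ep^2C_1^2g_m^2<0.
$$
Lemma \ref{le-round} extends $D_3^Z(p)<0$ to all real noises, which proves (ii). For $\zeta=\delta_0$, this argument needs only $K(0)\ge0$. Hence $Y<_3^-X$ in both cases.
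\end{proof}

For finite matrices, testing copositivity is co-NP-complete \citep{MK87}. We need the following statement for kernels. It is only a tool here, and no priority is claimed for it. A full proof is given in Appendix \ref{app-B}.

\begin{lemma}\label{le-machine}
No algorithm decides whether a finitely supported even function $K:\Z\to\Q$ with $K(0)=1$ is copositive.
\end{lemma}

\begin{theorem}\label{th-undecidable}
For each fixed integer $n\ge3$, the following problems are undecidable, whether or not the noise is required to be integrable.
\begin{itemize}
\item[{\rm(i)}] Given $X,Y\in\mathcal L$, is there a noise $Z$ with $X+Z<_n^-Y+Z$?
\item[{\rm(ii)}] Given $X,Y\in\mathcal L$ with $Y<_n^-X$, does $Y+Z\le_n^-X+Z$ hold for every noise $Z$?
\item[{\rm(iii)}] Given finitely supported $X,Y$ with rational values and probabilities, is there a noise $Z$ such that every $h\in\mathcal H_n$ strictly prefers $Y+Z$ to $X+Z$?
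\end{itemize}
\end{theorem}

\begin{proof}
Strict $3$-ISD implies strict $n$-ISD. Thus (i) and (ii) follow from Proposition \ref{pr-transfer} and Lemma \ref{le-machine}.

For (iii), let $K$ be as in Lemma \ref{le-machine}, with $K(x)=0$ for $|x|\ge R$. Let $U(t)$ be the multiple of $\sum_{x=0}^R(t/2)^x$ with $U(1)=1$. Consider the linear map
$$
V\longmapsto U(t)V(1/t)+U(1/t)V(t)
$$
from rational polynomials of degree at most $R$ to symmetric rational Laurent polynomials of degree at most $R$. The polynomials $U(t)$ and $t^RU(1/t)$ are coprime, because their zeros have moduli $2$ and $1/2$. An element of the null space is therefore a constant multiple of $U$, and hence zero. Both spaces have dimension $R+1$, so we can solve
$$
 U(t)V(1/t)+U(1/t)V(t)=(t-2+t^{-1})\sum_xK(x)t^x.
$$
Setting $t=1$ shows that $V(1)=0$. For small rational $\ep>0$, let $X$ and $Y$ have probability generating functions $U-\ep V$ and $U+\ep V$. The mass functions of $Y_1-Y_2$ and $X_1-X_2$ differ by $2\ep$ times the second difference of $K$. Consequently, $K_{X,Y}=4\ep K$ on $\Z$. By \eqref{eq-Gini} and Lemma \ref{le-round}, $K_{X,Y}$ is copositive on $\R$ if and only if $K$ is copositive on $\Z$. A rational shift of $Y$ equalizes the means without changing $K_{X,Y}$. Now apply Theorem \ref{th-criterion}.
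\end{proof}

The geometric tails enter Proposition \ref{pr-transfer} through \eqref{eq-slow}, and we do not know whether they can be removed.

\begin{question}
Do problems {\rm(i)} and {\rm(ii)} of Theorem \ref{th-undecidable} remain undecidable for finitely supported $X$ and $Y$?
\end{question}

\appendix

\begin{center}
\LARGE{\bf Appendices}
\end{center}

\section{Proof of Theorem \ref{th-negative}}\label{app-A}

Put $m=n-1$. We perturb a distribution so that $F_Y^{[2]}-F_X^{[2]}$ is negative, to first order, only at a few heavy atoms. Without noise, its positive and negative parts cancel in the first $m$ dual moments. A noise that mixes outcomes moves the heavy atoms out of alignment, and this always favors $X$.

\subsection{A pattern of weights}

Define integers $\ell_0,\ldots,\ell_{2n}$ by $\sum_j\ell_jt^j=(1-t)^{2n}+\sigma t(1-t)^{n-2}$. Then $\ell_0=\ell_{2n}=1$, and
\begin{equation}\label{eq-ell}
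 \sum_j\ell_jj^k=0\quad(0\le k\le n-3),\qquad \sum_j\ell_jj^{n-2}=\sigma(-1)^n(n-2)!.
\end{equation}
In particular, some $\ell_j$ is negative. Fix an integer $M>\sum_j|\ell_j|$. Running through $j=0,\ldots,2n$, lay out consecutive sites $x=1,\ldots,w$, each with a weight $\varphi(x)$ and a value $\lambda(x)$. If $\ell_j\ge0$, use $M$ sites of weight $1$. If $\ell_j<0$, use one site of weight $M$. In both cases, the value is $\ell_j$. At all other integers, put $\lambda(x)=0$ and $\varphi(x)=\id_{\{x\ge-w\}}$. The first $M$ and the last $M$ values equal $1$, so
\begin{equation}\label{eq-partial}
 \sum_{x\le y}\lambda(x)\ge1,\qquad\sum_{x\ge y}\lambda(x)\ge1,\qquad1\le y\le w.
\end{equation}
The integers $\gamma(h)=\sum_x\lambda(x)\varphi(x-h)$ satisfy
\begin{equation}\label{eq-gamma}
 \gamma(0)=0,\qquad\gamma(h)\ge1\ \hbox{ for all integers }h\le2w\hbox{ with }h\ne0.
\end{equation}
Indeed, $\gamma(0)=M\sum_j\ell_j=0$. Let $S=\{x:\lambda(x)<0\}$. For $h\le w$,
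$$
\gamma(h)=\sum_x\lambda(x)+(M-1)\sum_{x\in S+h}\lambda(x).
$$
This has its unique minimum at $h=0$, since no other translate of $S$ contains $S$. For $w<h\le2w$, we have $\gamma(h)=\sum_{x\ge h-w}\lambda(x)$, and \eqref{eq-partial} applies.

\subsection{The two distributions}

For $0\le x\le w$, let $a_x=\sum_{y\le x}\varphi(y)$ and $d_x=\lambda(x+1)-\lambda(x)$. Summation by parts gives
$$
 \sum_{x=0}^wd_xa_x^{k-1}=-\sum_j\ell_j\big[(a_0+(j+1)M)^{k-1}-(a_0+jM)^{k-1}\big].
$$
By \eqref{eq-ell}, this is zero for $1\le k\le m$, and equals $-\sigma(-1)^n(n-1)!M^{n-1}$ for $k=n$. The $a_x$ are distinct and $w\ge m$, so the map $b\mapsto(\sum_xb_x^k)_{k=1}^m$ has rank $m$ at $a$. By the implicit function theorem, there is a curve $b=a+\ep d+O(\ep^2)$ with
\begin{equation}\label{eq-power}
 \sum_{x=0}^wb_x^k=\sum_{x=0}^wa_x^k,\qquad k=1,\ldots,m.
\end{equation}
Since $d_0=1$, we have $a_0<b_0<\cdots<b_w<a_w+1$ for small $\ep>0$.

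Take an integer $R>2w$, and put $\delta=1/\sum_{x=-w}^R\varphi(x)\le1/R$. Let $\P(X=x)=\delta\varphi(x)$ for $-w\le x\le R$, so that $F_X(x)=\delta a_x$ for $0\le x\le w$. Let $Y$ be integer-valued, with $F_Y(x)=\delta b_x$ for $0\le x\le w$ and $F_Y=F_X$ at the other integers. Then
$$
\mu^Y_{1:k}-\mu^X_{1:k}=\sum_{x=0}^w\big[(1-\delta b_x)^k-(1-\delta a_x)^k\big].
$$
By \eqref{eq-power}, this vanishes for $k\le m$. For $k=n$, it equals $-\sigma\delta^n\big(n!M^{n-1}\ep+O(\ep^2)\big)$. The moment conditions of the theorem thus hold for small $\ep$. Here and below, the implied constants depend only on $n$, $\sigma$ and $M$.

\subsection{The sign of $T_m$}

On $\Z$, write $F_Y^{[2]}-F_X^{[2]}=\ep\delta\Lambda$. Then $\Lambda$ vanishes outside $\{1,\ldots,w\}$, and $\Lambda=\lambda+O(\ep)$. For $t\in[0,1]$, let $X_1^t,X_2^t,\ldots$ be independent with distribution function $(1-t)F_X+tF_Y$. For an integer vector $h$, put
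$$
 V=\min_j(X_j^t+h_j),\qquad\Phi(h)=\int_0^1\E[\Lambda(V)]\d t.
$$
Differentiate $\E[\min_i(X_i^t+z_i)]$ in $t$, and use $\E[X\wedge v]-\E[Y\wedge v]=\ep\delta\Lambda(v)$. This gives
\begin{equation}\label{eq-Phi}
 T_k(z)=\ep\delta\sum_{i=1}^k\Phi\big((z_j-z_i)_{j\ne i}\big),\qquad z\in\Z^k,\ k\ge2.
\end{equation}
We show that $\Phi\ge0$ on $\Z^{m-1}$ if $\ep$ is small and $R$ is large. There are three cases.

First, suppose that some $h_j\le-R$. Then $V\le0$, so $\Phi(h)=0$.

Next, suppose that every $h_j$ is either zero or larger than $2w$. An index with $h_j>2w$ can be discarded, because $X_j^t+h_j>w$. If no index remains, then $\Phi(h)=0$. If $k\ge1$ indices remain, \eqref{eq-Phi} gives $(k+1)\ep\delta\Phi(h)=T_{k+1}(0)=0$, since $k+1\le m$.

In the remaining case, we prove that $\Phi(h)>0$. Again discard the indices with $h_j>2w$. Call $j$ \emph{near} if $-w\le h_j\le2w$, and \emph{far} if $-R<h_j<-w$. There is a far index, or a near index with $h_j\ne0$. Let $V_1$ and $V_2$ be the minima of $X^t_j+h_j$ over the near and the far indices, with $\min\emptyset=\infty$. The event $\mathcal E=\{V_2\ge1\}$ has positive probability, and $\Lambda(V)=0$ outside it.

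Put $q(x)=\P(V_2=x\mid\mathcal E)$ for $x\ge1$. Given $\mathcal E$, the far variables are independent and uniform on the sets $\{1,\ldots,R+h_j\}$. The conditional survival function of $V_2$ is thus a product of nonnegative, nonincreasing convex sequences. Hence $q$ is nonincreasing. Also, $q(1)\ge\delta$ if there is a far index, and $q=0$ otherwise. Uniformly in $t$, $h$ and $1\le x\le w$,
\begin{align*}
 \P(V=x\mid\mathcal E)&=q(x)\P(V_1\ge x)+\P(V_1=x)\P(V_2>x\mid\mathcal E)\\
 &=q(x)+\delta\sum_{j\ {\rm near}}\varphi(x-h_j)+O\big((\ep+\delta)(q(1)+\delta)\big).
\end{align*}
Abel summation and \eqref{eq-partial} give $\sum_x\lambda(x)q(x)\ge q(1)$. Using \eqref{eq-gamma}, we conclude that
\begin{align*}
 \E[\Lambda(V)\mid\mathcal E]&\ge q(1)+\delta\sum_{j\ {\rm near}}\gamma(h_j)-O\big((\ep+\delta)(q(1)+\delta)\big)\\
 &\ge(q(1)+\delta)\big(\tfrac12-O(\ep+\delta)\big).
\end{align*}
Fix $\ep$ and $R$ so that the last factor is positive. By \eqref{eq-Phi},
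\begin{equation}\label{eq-sign}
 T_m\ge0\ \hbox{ on }\Z^m,\qquad T_m(0,\ldots,0,y)>0\ \hbox{ for integers }0<y<R.
\end{equation}
The strict inequality comes from the term $i=m$.

\subsection{No noise produces $n$-ISD}

Suppose that $X+Z\le_n^-Y+Z$, so that $D_n^Z(1)\ge0$. The function $T_m$ is invariant under a common shift of its arguments. By Lemma \ref{le-round}, \eqref{eq-T} and \eqref{eq-sign}, the atoms of $Z_\theta$ are therefore at least $R$ apart for almost every $\theta$. If two support points of $Z$ were at a distance in $(0,R-1)$, they would give distinct atoms less than $R$ apart for a set of $\theta$ of positive measure. Hence $Z$ is discrete with gaps of at least $R-1$, and each $Z_\theta$ has the same masses as $Z$, in the same order.

Take $\theta$ such that the gaps of $Z_\theta$ are at least $R$. The distribution functions of $X+Z_\theta$ and $Y+Z_\theta$ can differ on $\Z$ only at points $y+x$, where $y$ is an atom of $Z_\theta$ and $0\le x\le w$. Their values there are
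$$
 \P(Z_\theta<y)+\P(Z_\theta=y)\,\delta a_x\qquad\hbox{and}\qquad\P(Z_\theta<y)+\P(Z_\theta=y)\,\delta b_x.
$$
Fix an atom $z$ of $Z$, with mass $\pi$, and evaluate \eqref{eq-D} at $p=\P(Z<z)+\pi\delta b_0$. The lower atoms contribute zero by \eqref{eq-power}. The higher atoms contribute zero because both positive parts vanish. Thus, for almost every $\theta$,
$$
 m!\,D_n^{Z_\theta}(p)=-(\pi\delta)^m\sum_{x=0}^w(b_0-a_x)_+^m<0.
$$
Lemma \ref{le-round} now gives $D_n^Z(p)<0$, a contradiction. \qed

\section{Proof of Lemma \ref{le-machine}}\label{app-B}

A two-counter machine has a finite set $\mathcal S$ of states, including an initial state $q_0$ and a halting state $q_*$. At each nonhalting state, it either increments a counter, or tests a counter and decrements it if it is positive. The next state depends on the current state and on the outcome of the test. It is undecidable whether such a machine halts when started with both counters at zero \citep{Min67}. We encode its runs by piecewise linear relations, a familiar device; see \citet{BBKPT01}.

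For a symmetric matrix $H$ on a countable index set, a \emph{witness} is a finitely supported $v\ge0$ with $H(v):=\sum_{i,j}H_{ij}v_iv_j<0$. The support of a witness with the fewest nonzero entries has two properties.
\begin{itemize}
\item[(a)] Distinct $i,j$ in the support satisfy $2H_{ij}<H_{ii}+H_{jj}$. Otherwise, the form is concave along transfers of mass between $i$ and $j$, and one of the two entries can be removed. This is the argument of \citet{MoS65}.
\item[(b)] The support is connected in the graph whose edges are the pairs with $H_{ij}<0$. Otherwise, the restriction to some component is a witness.
\end{itemize}

\subsection{From a machine to a periodic matrix}

Call each increment, successful zero test and decrement a \emph{branch}, and add a halting branch and a starting branch. The starting branch has one variable $\beta\ge0$. Every other branch has its own variables $u\ge0$ and $x\in[0,\infty)^2$, except that $x_i$ is fixed at $0$ in a zero test of counter $i$. Each branch has an input and an output in $\R^{\mathcal S}\times\R^2$, where $\id_q$ and $e_i$ denote unit vectors:
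$$
\begin{array}{lll}
 \hbox{branch}&\hbox{input}&\hbox{output}\\\hline
 q\to q',\ \hbox{increment of }i&(u\id_q,\,x)&(u\id_{q'},\,x+ue_i)\\
 q\to q',\ \hbox{decrement of }i&(u\id_q,\,x+ue_i)&(u\id_{q'},\,x)\\
 q\to q',\ \hbox{zero test of }i&(u\id_q,\,x)&(u\id_{q'},\,x)\\
 \hbox{halting}&(u\id_{q_*},\,x)&0\\
 \hbox{starting}&0&(\beta\id_{q_0},\,0)
\end{array}
$$
Take a copy $v_t$ of all these variables for each time $t\in\Z$. Let ${\rm in}(v_t)$ and ${\rm out}(v_t)$ be the sums of the inputs and of the outputs. Define
$$
 H(v)=16\sum_t\|{\rm in}(v_{t+1})-2\,{\rm out}(v_t)\|^2-\sum_t\beta_t^2+L\sum_t\sum_{\{a,b\}}v_{t,a}v_{t,b},
$$
where the last sum runs over pairs of variables from different branches. Choose the integer $L>0$ so large that every such pair violates the inequality in (a).

If the machine halts, start with $\beta_0=1$, follow the run while doubling the scale at each step, and end with the halting branch. This gives $H(v)=-1$.

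Suppose that the machine does not halt, but a witness exists. Take one with the fewest nonzero entries. By (a), at most one branch is active at each time. Since $H(v)<0$, there is a starting time with the following property, after we shift it to $0$ and rescale to $\beta_0=1$:
\begin{equation}\label{eq-small}
 \|{\rm in}(v_{t+1})-2\,{\rm out}(v_t)\|<\tfrac14\quad\hbox{for all $t\ge0$ before the next starting time, if any.}
\end{equation}
Let $(q_t,c_t)$ be the state and the counters after $t$ steps, so that $\|c_t\|_\infty\le t$. We prove by induction that no start occurs at times $1,\ldots,t$, and that $2^{-t}{\rm out}(v_t)=(u_t\id_{q_t},\,u_tc_t+\xi_t)$, where
\begin{equation}\label{eq-track}
 |u_t-1|\le\frac14\sum_{0\le i<t}2^{-i-1}\le\frac14,\qquad\|\xi_t\|_\infty\le\frac14\sum_{0\le i<t}(1+i)2^{-i-1}\le\frac12.
\end{equation}
This is clear for $t=0$. Assume it for $t$. By \eqref{eq-small}, the $q_t$-coordinate of ${\rm in}(v_{t+1})$ is positive, so the branch active at time $t+1$ leaves $q_t$. Moreover,
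$$
2^{-t-1}{\rm in}(v_{t+1})=(u_{t+1}\id_{q_t},\,u_{t+1}c_t+\xi_{t+1}),
$$
where \eqref{eq-track} holds for $t+1$. In particular, $\|\xi_{t+1}\|_\infty<u_{t+1}$. A zero test of counter $i$ can therefore be active only if $c_{t,i}=0$, and a decrement only if $c_{t,i}\ge1$. The active branch is thus the one that the machine takes, and its output has the required form. This completes the induction. It follows that $v_t\ne0$ for all $t\ge0$, which contradicts the finiteness of the support.

Hence $H$ has a witness if and only if the machine halts. Its diagonal entries are positive integers. For a variable $v_{t,a}$ with diagonal entry $\kappa$, add $\kappa^2-\kappa$ terms $(v_{t,a}-v'_t)^2$, each with a new variable $v_t'$, and then substitute $v_{t,a}/\kappa$ for $v_{t,a}$. This does not affect the existence of a witness. We may therefore assume that $H$ has unit diagonal. It is invariant under time shifts, and it links only equal or consecutive times.

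\subsection{From a periodic matrix to a kernel}

Give the index $(t,a)$ the type $(t\bmod3,\,a)$, and number the types $1,\ldots,\nu$. Put $B=\{4,4^2,\ldots,4^\nu\}$ and $P=4^{\nu+1}$. By expansion in base four,
\begin{equation}\label{eq-Sidon}
 \hbox{a sum of two, or of three, elements of $B$, taken modulo $P$, determines its summands.}
\end{equation}
Place an index $(t,a)$ of type $i$ at the integer $P\lfloor t/3\rfloor+4^i$. The indices then fill $B+P\Z$, and $H_{xy}$ depends only on $x-y$. For $x\not\equiv y\pmod P$, this follows from \eqref{eq-Sidon} and periodicity. For $x\equiv y$, we have $H_{xy}=\id_{\{x=y\}}$.

Define $K(x-y)=H_{xy}$ on $B-B+P\Z$. At every other integer $h$, put $K(h)=\id_{\{|h|\le12P\}}$. Then $K$ is even and finitely supported, with $K(0)=1$, and every witness for $H$ is a witness for $K$. It remains to prove the converse. Note that the integers $h$ with $K(h)<0$ satisfy $|h|<2P$ and have distinct nonzero residues modulo $P$, because an index is linked to at most one index of each type.

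Call the sets $c+B$ and $c-B$ in $\Z/P\Z$ \emph{frames}. We claim that a set $G\subset\Z/P\Z$ with $|G|\ge2$ and $G-G\subset B-B$ lies in a frame, and that this frame is unique if $|G|\ge3$. After a translation, $G$ contains distinct $a,b\in B$. By \eqref{eq-Sidon}, the only frames containing both are $B$ and $a+b-B$. Any other $x\in G$ can be written as $x=a+c'-c=b+e'-e$ with $c,c',e,e'\in B$. Then \eqref{eq-Sidon} gives $a=c$ or $a=e'$, so $x$ lies in one of these two frames. Finally, if $x,e\in B\setminus\{a,b\}$, then $x-(a+b-e)\notin B-B$, again by \eqref{eq-Sidon}. Thus $G\setminus\{a,b\}$ cannot meet both frames, and the claim follows.

Let $S$ be the support of a witness for $K$ with the fewest nonzero entries. By (a), any two points of $S$ at distance at most $12P$ have their difference in $B-B+P\Z$. If $|S|=2$, then (b) and the claim place the residues of $S$ in a frame. If $|S|\ge3$, then by (b) each $x\in S$ belongs to a connected set of three points. These have distinct residues and lie within $4P$ of $x$. Hence the residues of $S\cap[x-6P,x+6P]$ lie in a unique frame. A neighbor of $x$ has the same three points within distance $6P$, so it determines the same frame. By connectedness, one frame contains all the residues of $S$.

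After a translation and possibly a reflection, neither of which changes $Q_K$, we have $S\subset B+P\Z$. The witness for $K$ is then a witness for $H$. Thus $K$ is copositive if and only if the machine does not halt. \qed

\end{document}
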